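# EXACT MINIMUM-ENERGY CONTROL OF THE DOUBLE INTEGRATOR WITH BOUNDED POSITION IS P-COMPLETE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete double integrator is to be steered through a corridor with least energy. We prove that deciding whether the optimal trajectory touches the lower wall at a given instant is P-complete, the corridor being given by rational numbers in binary. We also prove, with no complexity hypothesis, that a parallel arithmetic machine with polynomially many processors needs $\Omega(\sqrt k)$ rounds for horizon $k$. For a fixed rational single-input plant of order two, with invertible system matrix $A$ and a constrained output without zeros, both conclusions hold if $\det A>0$ and $\operatorname{tr}A\ne0$; otherwise the problem is in NC. Exact univariate convex regression and exact $\ell_1$ trend filtering are P-complete as well.

## INTRODUCTION

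Canon, Cullum and Polak [1] transcribed discrete optimal control into mathematical programming, and so obtained multiplier conditions for problems with a bounded state space. For a linear plant with convex quadratic cost and linear constraints, such conditions characterize the solution. The programs that arise are very special: each variable interacts with a few neighbors in time, through coefficients that never change. Does this structure make control problems easier than general programs?

Without inequalities it does. The conditions are then linear, and a horizon of length $k$ can be handled in $O(\log k)$ parallel steps [2], [3]. This paper shows that once the state is bounded the transcription can be reversed, even for the problem

$$\text{minimize }\sum u_i^2,\qquad y_{i+1}-y_i=v_i,\quad v_{i+1}-v_i=u_i,\quad |y_i-r_i|\le1 .$$

Every polynomial-time decision problem, linear programming included, can be transcribed into this one by choosing only the horizon and the sequence $r$.

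Recall that NC is the class of problems solvable in polylogarithmic time with polynomially many processors. A problem in P is P-complete if every problem in P reduces to it by an NC computation. It then lies outside NC unless P = NC [4]. Linear programming is P-complete [5], even with two variables per inequality [6], but those proofs build a circuit into the constraint matrix. For structured matrices the closest results are positive. They give nearly linear sequential time for linear programs of small treewidth [7], and polylogarithmic parallel time for bounded treedepth [8], a condition which excludes long horizons. We know of no earlier P-completeness result for the problem above, whose matrix offers no freedom at all.

The first part of the paper treats a Basic Problem with a fixed banded Toeplitz matrix. The main observation is that activating one constraint can reverse the sign with which a disturbance passes along the trajectory. This yields P-completeness and an unconditional lower bound. For order at most two we give an NC algorithm whenever no such reversal exists. The second part applies these results to control and to curve fitting.

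Three ideas are borrowed. Storing the wires of a circuit in the digits of one number follows Karloff and Ruzzo [9]. Doubling a solution path by adding variables is familiar from Murty [10] and from Mairal and Yu [11], where the matrix is designed for the purpose. Passing from long solution paths to parallel lower bounds follows Mulmuley [12].

All our results concern exact solutions, and the P-hard instances have data of $O(k)$ bits each. Nothing is claimed about solutions of low accuracy.

## I. THE BASIC PROBLEM

### Statement of the Basic Problem

Fix $n\ge1$ and rational numbers $q=(q_0,\dots,q_n)$ with $q_n\neq0$, and put $q_d=0$ for $d>n$. Let $Q$ be the doubly infinite matrix with entries $q_{|i-j|}$. We assume throughout that

$$s(\theta)=q_0+2\sum_{d=1}^n q_d\cos d\theta\ \ge\ 0\quad\text{for all }\theta .$$

By Parseval's identity, $\langle z,Qz\rangle>0$ for every nonzero square summable $z$. Indices will be called *sites*. We write $Q_F$ for the principal submatrix on a finite set $F$ of sites, and omit the subscript when $F=\{1,\dots,k\}$.

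The Basic Problem is, given $k$ and a rational vector $b\in E^k$, to

$$\text{minimize }\ \tfrac12\langle z,Qz\rangle-\langle b,z\rangle\quad\text{subject to }-1\le z_i\le1,\ i=1,\dots,k. \tag{1}$$

Its unique solution $\hat z$ is the feasible point whose multiplier $\mu=Q\hat z-b$ satisfies

$$\mu_i\ge0\ \text{ if }\hat z_i=-1,\qquad \mu_i=0\ \text{ if }|\hat z_i|<1,\qquad \mu_i\le0\ \text{ if }\hat z_i=1. \tag{2}$$

The *Contact Problem* asks, given also a site $j$, whether $\hat z_j=-1$. It is in P, since convex quadratic programs can be solved exactly in polynomial time [13]. Constants below may depend on $q$.

**Definition.** We call $q$ *frustrated* if there are no signs $\varsigma_i=\pm1$, $i\in\mathbb Z$, such that $\varsigma_i\varsigma_jq_{|i-j|}\le0$ for all $i\ne j$. (This is the usual notion of an unbalanced signed graph.)

**Definition.** For a finite set $F$ with least element $\alpha$ and greatest element $\omega>\alpha$, let $\tau(F)=(Q_F^{-1})_{\alpha\omega}$. A *fold* consists of such a set and a site $p\notin F$, called the *pivot*, with $\alpha<p<\omega$ and

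$$\tau(F)\,\tau(F\cup\{p\})<0 .$$

The double integrator gives $q=(6,-4,1)$. Here $\tau(\{0,2\})=-1/35$ and $\tau(\{0,1,2\})=1/5$, so there is a fold.

### Transcription of a Circuit into the Basic Problem

**Theorem 1.** *If $q$ has a fold, then the Contact Problem is P-complete. It remains so on instances in which no upper bound is active, $0\le\mu_i<2$ for all $i$, and $\hat z_j=-1$ implies $\mu_j>0$.*

The proof needs five lemmas. The first lets us declare each site to be *held* ($z_i=0$), *one-sided* ($z_i\ge0$), or *free*.

**Lemma 1.** *Let $z^*$ minimize $\frac12\langle z,Qz\rangle-\langle g,z\rangle$ under such declarations. Let $z^\circ$ be $0$ at free sites and $-1$ elsewhere, and let $\chi$ be the indicator of the held sites. Choose $\eta>0$ so that all entries of $\eta z^*$ and $\eta(Qz^*-g)$ have modulus less than $\frac12$. Then $z^\circ+\eta z^*$ solves (1) with*

$$b=Qz^\circ-\chi+\eta g .$$

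*It still does so if the entries of $b$ at held sites are changed by at most $\frac12$. One may take $\eta=C^{-k}/(1+\|g\|_1)$ for a suitable constant $C$.*

*Proof.* We have $\mu=\chi+\eta(Qz^*-g)$. This exceeds $\frac12$ at held sites, and at the other sites (2) follows from the optimality of $z^*$.

Since $z^*$ minimizes over a cone, $\langle z^*,Qz^*\rangle=\langle g,z^*\rangle$, so $\|z^*\|\le\|g\|/\lambda_{\min}(Q)$. If $\ell$ is a common denominator of $q$, then $\det Q\ge\ell^{-k}$, while every eigenvalue is at most $\max s$. Hence $1/\lambda_{\min}(Q)$ grows at most exponentially in $k$. ∎

We call $g_i$ the *force* at site $i$.

**Lemma 2.** *If $q$ has a fold, then $q$ is frustrated and $q_0>2|q_n|$.*

*Proof.* A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. If $q$ is not frustrated, it follows that $\varsigma_\alpha\varsigma_\omega\tau(F)\ge0$ for every $F$, and there is no fold.

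The mean of $s$ over the $n$ points $\theta+2\pi j/n$ is $\bar s(\theta)=q_0+2q_n\cos n\theta$. Thus $q_0\ge2|q_n|$. In case of equality, $s$ and $\bar s$ have $n$ common double zeros. Their difference has degree less than $n$, so it vanishes. Then $q_d=0$ for $0<d<n$, and the signs $\varsigma_i=(-\operatorname{sgn}q_n)^{\lfloor i/n\rfloor}$ show that $q$ is not frustrated. ∎

Fix a fold $(F,p)$ and an odd integer $L$. A *block* is a translate of $F\cup\{p\}$, and a *link* is a progression of $L$ sites with spacing $n$. A *chain* consists of $N+1$ links alternating with $N$ blocks. It starts at site 1, and each part begins $n$ sites after the last site of the preceding part. The pivots are one-sided and the other sites of the chain are free. All remaining sites are held, including at least $n$ after the end of the chain.

A link interacts with the rest of the chain only through the end sites of the adjacent blocks. Its matrix is tridiagonal, with determinant

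$$\Delta_L=\sum_{i=0}^L\rho_+^i\rho_-^{L-i},$$

where $\rho_+>|q_n|>\rho_->0$ are the roots of $\rho^2-q_0\rho+q_n^2$. Suppose no force acts on the link, and let $x,x'$ be the adjacent values. Minimizing over the link contributes $-\frac12\sigma(x^2+x'^2)-\varepsilon xx'$ to the cost, where

$$\sigma=\frac{q_n^2\Delta_{L-1}}{\Delta_L}\in(0,\rho_-],\qquad 0<\varepsilon=\frac{q_n^{L+1}}{\Delta_L}\le|q_n|\Big(\frac{|q_n|}{\rho_+}\Big)^L. \tag{3}$$

After the links are eliminated, every block therefore has the matrix

$$G=Q_{F\cup\{p\}}-\sigma(e_\alpha e_\alpha^T+e_\omega e_\omega^T),$$

where $e_\alpha,e_\omega$ are unit vectors. Write $x^\alpha=\langle x,e_\alpha\rangle$ and $x^\omega=\langle x,e_\omega\rangle$. Let $X(g)$ minimize $\frac12\langle x,Gx\rangle-\langle g,x\rangle$ subject to $x_p\ge0$, and put $\varphi(t)=X(te_\alpha)^\omega$.

**Lemma 3.** *There is an integer $\Lambda\geq1$, independent of $L$, with the following properties.*

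*(i) $G\succeq\Lambda^{-1}I$. Hence $X$ is well defined, positively homogeneous and $\Lambda$-Lipschitz.*

*(ii) After replacing both $e_\alpha$ and $e_\omega$ by their negatives if necessary,*

$$\varphi(t)=\max\{\beta t,-\gamma t\},\qquad \Lambda^{-1}\le\beta,\gamma\le\Lambda .$$

*(iii) In $X(te_\alpha)$ the constraint is slack for one sign of $t$, and active with nonzero multiplier for the other.*

*Proof.* Let $G_\infty$ be $G$ with $\rho_-$ in place of $\sigma$. Extend a vector $x\neq0$ on the block along two infinite links, multiplying by $-q_n/\rho_+$ at each step. The extension $\tilde x$ is square summable, and $Q\tilde x$ vanishes on the links. Hence $\langle x,G_\infty x\rangle=\langle\tilde x,Q\tilde x\rangle>0$. Since $G\succeq G_\infty$, (i) follows.

An $(\alpha,\omega)$ cofactor involves neither the $(\alpha,\alpha)$ nor the $(\omega,\omega)$ entry. So the numbers $(G^{-1})_{\alpha\omega}$ and $(G_F^{-1})_{\alpha\omega}$ have the signs of $\tau(F\cup\{p\})$ and $\tau(F)$. Their moduli are bounded above and below uniformly in $L$, because the determinants are.

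As these two numbers differ, $(G^{-1}e_\alpha)_p\ne0$. For one sign of $t$ the unconstrained minimizer $tG^{-1}e_\alpha$ is strictly feasible. For the other it is infeasible, and the minimum is attained with $x_p=0$ and a nonzero multiplier. The two numbers are thus the slopes of $\varphi$ on the two half-lines, and they have opposite signs. ∎

Now apply the force $\varepsilon^{j-1}c_je_\alpha$ to block $j$, and write the solution on that block as $\varepsilon^{j-1}\xi_j$. The cost is smooth and convex and the constraints are separate. A point is therefore optimal exactly when each block is optimal given the others. By homogeneity this reads

$$\xi_j=X\big((c_j+\xi_{j-1}^\omega)e_\alpha+\varepsilon^2\xi_{j+1}^\alpha e_\omega\big),\qquad \xi_0=\xi_{N+1}=0. \tag{4}$$

Dropping the term in $\varepsilon^2$ leaves the recursion

$$t_1=c_1,\qquad t_{j+1}=\varphi(t_j)+c_{j+1}. \tag{5}$$

**Lemma 4.** *If $4\Lambda\varepsilon\le1$ and $|t_j|\le M$ for $j\le N$, then*

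$$|c_N+\xi_{N-1}^\omega-t_N|\le(4\Lambda)^N\varepsilon^2M .$$

*Proof.* Put $d_j=\|\xi_j-X(t_je_\alpha)\|$ and $d_0=d_{N+1}=0$. By (4),

$$d_j\le\Lambda d_{j-1}+\Lambda\varepsilon^2(d_{j+1}+\Lambda M).$$

Thus $E=\max_j(4\Lambda)^{-j}d_j$ satisfies $E\le E/4+4\Lambda^2\varepsilon^2E+\Lambda\varepsilon^2M/4$, whence $E\le\Lambda\varepsilon^2M/2$. The quantity to be estimated is at most $d_{N-1}\le(4\Lambda)^{N-1}E$. ∎

The slopes $\beta,\gamma$ are not at our disposal. The next lemma removes this difficulty by sending each of two branches through both slopes.

**Lemma 5.** *Let $\delta=\gamma/(2\beta+2\gamma)$ and $0<W\le1$. Define*

$$S_W(x)=\begin{cases}x,&-1\le x\le\delta W,\\ x-W,&|x-W|\le\delta W.\end{cases}$$

*On the domain of $S_W$,*

$$\varphi\Big(\varphi\big(\varphi(x-(1-\delta)W)-2\beta\delta W\big)-\beta\gamma(1+\delta W)\Big)=\beta\gamma^2\,(1+S_W(x)). \tag{6}$$

*Proof.* Write $x'=S_W(x)$ and note that $2\beta\delta=\gamma(1-2\delta)$. On the first branch the innermost argument is negative, and the second argument is $\gamma(\delta W-x')\ge0$. On the second branch the innermost argument is $x'+\delta W\ge0$, and the second is $\beta(x'-\delta W)\le0$. In both cases the second application of $\varphi$ gives $\beta\gamma(\delta W-x')$. The third argument is then $-\beta\gamma(1+x')\le0$. ∎

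*Proof of Theorem 1.* Evaluating a circuit of two-input NAND gates, listed in topological order and with constant inputs given, is P-complete [4]. Let the gates be $1,\dots,m$, with values $v_g$. Let $d_g\in\{0,1,2\}$ be the number of true inputs of gate $g$, so that $v_g=0$ exactly when $d_g=2$. Let $f_{lg}$ be the number of wires from gate $g$ to gate $l$. Add a position $m+1$ fed by a single wire from gate $m$.

Put $R=1+8\Lambda^2$ and $w_g=\sum_{l>g}f_{lg}R^{-l}$. Before gate $g$ is processed we maintain the number

$$x=\sum_{l\ge g}d_l^{(g)}R^{-l}=d_gR^{-g}+h ,$$

where $d_l^{(g)}$ counts the true inputs of $l$ coming from constants and from gates before $g$. The value of $x$ for $g=1$ is read off the circuit, and its next value is to be $h+v_gw_g$. Since $\delta\ge1/(4\Lambda^2)=2/(R-1)$, each of $h$, $w_g$ and $h+v_gw_g$ lies in $[0,\delta R^{-g}]$. The update takes two steps.

(a) Subtract $R^{-g}$, apply $S_W$ with $W=R^{-g}+w_g$, and add $W$. The second branch of $S_W$ is used exactly when $d_g=2$. The result is $\min\{d_g,1\}R^{-g}+h+v_gw_g$.

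(b) Apply $S_W$ with $W=R^{-g}$. The result is $h+v_gw_g$.

After the last gate, $x=v_mR^{-m-1}$.

By (6) and homogeneity, three steps of (5) with suitable offsets turn $\Gamma x$ into $\Gamma\beta\gamma^2S_W(x)$ for any known gain $\Gamma>0$. Known additive constants are absorbed into the next offset. With $N=6m+1$ we thus obtain offsets $c_j$, depending on the wiring and the constant inputs but not on the gate values, for which

$$t_N=(\beta\gamma^2)^{2m}\big(v_m-\tfrac12\big)R^{-m-1},\qquad |t_j|\le2\Lambda^N .$$

In particular $|t_N|\ge\frac12\Lambda^{-N}R^{-m-1}$. By (3) and Lemma 4, there is an odd $L=O(m)$ for which $c_N+\xi^\omega_{N-1}$ has the sign of $t_N$. Since $\xi_{N+1}=0$, Lemma 3(iii) shows that $v_m$ decides whether the last pivot is slack or is active with nonzero multiplier.

Which value of $v_m$ gives contact is read from $G$. We choose $L$ large enough for $m+1$ gates and append a negation if necessary. Lemma 1 now gives an instance of (1) with all the stated properties.

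Here $k=O(m^2)$ and the data have $O(m^2)$ bits each. They are obtained from sums, products and powers of rational numbers and from inverses of matrices of fixed size. The reduction is therefore in NC. ∎

### A Lower Bound without Complexity Hypotheses

A *parallel arithmetic machine* works on a real vector $b$ in rounds. In each round it performs at most $P$ operations $+,-,\times,\div$ on inputs, real constants and earlier results, never dividing by zero, and it learns the signs of the results. Its later operations and its answer may depend in any way on $k$, $j$ and the signs learned.

**Theorem 2.** *If $q$ has a fold, then there is $c>0$ such that the following hold for all large $k$.*

*(i) For some $b$ and $j$, the answer to the Contact Problem changes at least $2^{ck}$ times as $b_1$ alone is varied.*

*(ii) A parallel arithmetic machine which solves the Contact Problem in $T$ rounds satisfies $T(T+2+\log_2P)\ge ck$. Thus $T=\Omega(\sqrt k)$ if $P\le2^{\sqrt k}$.*

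*(iii) A method which solves it by learning, in each round, only the signs of $P$ affine functions of $b$ of its choice needs at least $ck/\log_2(2P+1)$ rounds.*

*Proof.* Fix one odd $L$ with $4\Lambda\varepsilon\le1$, and regard $c_1=t$ as variable. Say that a chain has $r$ alternations if there are $t^0<\dots<t^r$ at which its last pivot is alternately active and slack. A single block has one alternation.

Suppose a chain has $r$ alternations. After elimination of the links, its Hessian is at least $(\Lambda^{-1}-\varepsilon)I\succeq(2\Lambda)^{-1}I$. Hence $\psi(t)=\xi_1^\alpha$ is $2\Lambda$-Lipschitz.

Place a new block in front, with variable offset $t$, and give the old first block a constant offset $c'$. By (4), the old blocks carry the solution of the old chain for the input $t'=c'+\xi^\omega_{\rm new}$. This input is a continuous function of $t$, and

$$|t'-c'-\varphi(t)|\le\Lambda\varepsilon^2|\psi(t')|\le\tfrac18|t'|+K ,$$

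with $K$ independent of $t$ and $c'$. Choose a rational $c'$ so negative that $t'<t^0$ at $t=0$. As $t\to\pm\infty$ we have $t'\to+\infty$. Therefore $t'$ takes the values $t^r,\dots,t^0,\dots,t^r$ in this order, and the new chain has $2r$ alternations.

So $N$ blocks give $2^{N-1}$ alternations on $O(N)$ sites. Other values of $k$ are reached by adding held sites. When the first link is eliminated, a force at site 1 becomes a nonzero multiple of itself acting on the first site of the first block, so it can play the role of $t$. Lemma 1, with one $\eta$ for a bounded interval of such forces, gives (i).

For (ii), restrict the machine to the line in (i). Consider an interval on which all signs learned before round $r$ are constant. The results of round $r$ are there rational functions of $b_1$ of degree at most $2^r$. Their zeros divide it into at most $P2^{r+2}$ intervals and points. After $T$ rounds there are at most $P^T2^{T(T+5)/2}$ pieces, and the answer is constant on each. This gives (ii). In (iii) each round multiplies the number of pieces by at most $2P+1$. ∎

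**Remark.** Part (iii) covers every method which guesses active sets, solves the corresponding linear equations, and proceeds according to the signs of the slacks and multipliers. Even with polynomially many guesses per iteration, it needs $\Omega(k/\log k)$ iterations.

### A Parallel Algorithm

**Theorem 3.** *If $n\le2$ and $q$ is not frustrated, then $\hat z$ can be computed in NC. It can also be computed by a parallel arithmetic machine with $P$ polynomial in $k$ and $T$ polynomial in $\log k$.*

After changing the signs of variables, we may assume that the off-diagonal entries of $Q$ are nonpositive. The Toeplitz form will not be needed.

For an interval $I\subset\{1,\dots,k\}$, prescribe arbitrary real *boundary values* at the two sites on each side of $I$, and minimize the cost over $|z_i|\le1$, $i\in I$. Call the result an *$I$-solution*. Its *pattern* records for each $i\in I$ whether $z_i=-1$, $|z_i|<1$ or $z_i=1$.

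**Lemma 6.** *For fixed $b$, the $I$-solutions have at most $(k+1)^{20}$ patterns.*

*Proof.* Let $w$ be the difference of two $I$-solutions, boundary values included. By (2),

$$w_i(Qw)_i\le0\quad\text{for }i\in I. \tag{7}$$

We claim that $w$ cannot have strictly alternating signs at six sites $i_1<\dots<i_6$ of $I$ having the same parity. Suppose it does. Since $i_{l+1}-i_l$ is even, each interval $[i_l,i_{l+1}]$ contains an adjacent pair of sites at both of which $w\le0$, or at both of which $w\ge0$. Two of the pairs for $l=1,3,5$ are of the same kind, say $w\le0$.

The set $S$ of sites between these two pairs at which $w>0$ is nonempty. Every site outside $S$ and within distance two of it has $w\le0$. Hence

$$\sum_{i\in S}w_i(Qw)_i\ge\langle w_S,Q_Sw_S\rangle>0,$$

contrary to (7). This proves the claim.

Now consider the sets $\{i\in I\text{ even}:z_i=1\}$, where $z$ ranges over the $I$-solutions. If they induced all subsets of some six sites, two solutions would violate the claim. Sauer's lemma [14] states that a family of subsets of a $k$-set which induces all subsets on no six points has at most $\sum_{i\le5}\binom ki\le(k+1)^5$ members. The same holds for odd sites and for $z_i=-1$. These four sets determine the pattern. ∎

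*Proof of Theorem 3.* Bisect $\{1,\dots,k\}$ repeatedly, and compute the list of patterns of each interval, starting from single sites. An $I$-solution restricts to a solution on each half of $I$. The candidates for $I$ are therefore concatenations of patterns from two lists, and by Lemma 6 there are polynomially many.

Test all candidates in parallel. For each one, the equations in (2) determine $z$ as an affine function of the four boundary values, at the cost of a matrix inversion, which is in NC [15]. The candidate occurs exactly when $O(k)$ linear inequalities in four unknowns, some of them strict, are consistent. By Helly's theorem it suffices to check every five of them, and each such check takes a bounded number of operations.

There are $O(\log k)$ levels. Every test starts from the original data, so all numbers have polynomial length. At the last level we select the pattern that occurs for zero boundary values. Only arithmetic and sign tests are applied to $b$. ∎

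### The Existence of Folds

**Theorem 4.**

*(i) For $n\le2$ the following are equivalent: $q$ has a fold; $q$ is frustrated; $q_2>0$ and $q_1\ne0$.*

*(ii) For every $n\ge2$, the vector $q_d=(-1)^d\binom{2n}{n+d}$ has a fold.*

*(iii) For every $n\geq2$ there is a nonzero polynomial $\Pi_n$ such that every frustrated $q$ with $\Pi_n(q)\ne0$ has a fold.*

*Proof.* (i) If $q_2\le0$, one of the choices $\varsigma_i=1$, $\varsigma_i=(-1)^i$ shows that $q$ is not frustrated. If $q_2>0$ and $q_1=0$, use $\varsigma_i=(-1)^{\lfloor i/2\rfloor}$. In the remaining case a fold is constructed in the Appendix. Lemma 2 completes the equivalence.

(ii) Take $F=\{0,n\}$ and $p=1$. The two values of $\tau$ have the signs of $-q_n$ and of $q_1q_{n-1}-q_0q_n$. These are opposite, because $q_1q_{n-1}/(q_0q_n)=2n^2/(n+1)>1$.

(iii) Include $q_1\cdots q_n$ as a factor of $\Pi_n$, and put $\epsilon_d=-\operatorname{sgn}q_d$. If $q$ is frustrated, then $\epsilon_d\ne\epsilon_1^d$ for some $d$ with $2\le d\le n$.

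Let $F_1$ start at 0 and have one gap $d$ followed by $d$ gaps $n$. Let $F_2$ start at 0 and have the gaps $1,n$ repeated $d$ times. The two sets have the same end points, and both matrices $Q_{F_i}$ are tridiagonal. Thus $\tau(F_1)$ and $\tau(F_2)$ have the opposite signs $\epsilon_d\epsilon_n^d$ and $\epsilon_1^d\epsilon_n^d$.

Pass from $F_1$ to $F_1\cup F_2$ and then to $F_2$, one site at a time. For each set on the way, the $(\alpha,\omega)$ cofactor is a polynomial in $q$. It is not the zero polynomial: when $q_1,\dots,q_n<0$ and $q_0$ is large, the matrix is irreducible and its inverse is positive. Include all these cofactors, for all $d$, as factors of $\Pi_n$. If none vanishes, some step reverses the sign of $\tau$, and that step is a fold. ∎

## II. APPLICATIONS

Consider a fixed plant of order $n$, with rational coefficients and scalar input and output,

$$x_{i+1}=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad\det A\ne0 .$$

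We assume that the output has no zeros, and normalize it so that $CA^jB=0$ for $j<n-1$ and $CA^{n-1}B=1$. Every controllable single-input plant has such an output. If $\sum a_jx^j$ is the characteristic polynomial of $A$, the Cayley–Hamilton theorem gives $u_i=\sum_{j=0}^na_jy_{i+j}$. With the plant we associate

$$q_d=\sum_ja_ja_{j+d},\qquad s(\theta)=\Big|\sum_ja_je^{ij\theta}\Big|^2. \tag{8}$$

A chain of $n$ integrators gives the vector of Theorem 4(ii).

### 1. Bounded State Space

The Minimum Energy Problem is to transfer the plant from rest to rest so as to minimize $\sum u_i^2$, subject to $|y_i-r_i|\le1$ for $i=1,\dots,k$. Here rest means that $y_i=0$ for all other $i$. The data are $k$ and the rational vector $r$.

**Theorem 5.** *Suppose the vector (8) has a fold. Then deciding whether the optimal output meets its lower bound at a given instant is P-complete, and the bounds of Theorem 2(ii), (iii) apply. Both statements remain true if the upper bounds are omitted.*

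*The hypothesis holds for every chain of $n\ge2$ integrators. For $n=2$ it holds exactly when $\det A>0$ and $\operatorname{tr}A\ne0$. For all other plants of the above form with $n\le2$, the Minimum Energy Problem is solvable in NC.*

*Proof.* We have $\sum u_i^2=\langle y,Qy\rangle$, so the substitution $z=y-r$ gives (1) with $b=-Qr$. This correspondence is linear and invertible, and both directions are in NC. The proofs of Theorem 2(ii), (iii) use only a line of data, so they carry over. No upper bound is active in the instances of Theorems 1 and 2.

For $n=2$ we have $q_2=\det A$ and $q_1=-(1+\det A)\operatorname{tr}A$. Now apply Theorems 1–4. ∎

**Remark.** State weights do not help the double integrator. The cost $\sum(u_i^2+\kappa_1v_i^2+\kappa_0y_i^2)$, with fixed rational $\kappa_0,\kappa_1\ge0$, gives $q=(6+2\kappa_1+\kappa_0,\,-4-\kappa_1,\,1)$, which always has a fold. For large $\kappa_0$ the condition number of $Q$ is as close to 1 as we please, uniformly in $k$.

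### 2. Fuel Costs and Bounded Controls

Now leave the initial state free. Then $y\in E^{k+n}$ is arbitrary and $u=Dy\in E^k$, where $D$ has full row rank and $DD^T=Q$. Given $r$, consider the problems

(a) minimize $\frac12\|y-r\|^2+\lambda\sum|u_i|$;

(b) minimize $\frac12\|y-r\|^2$ subject to $u_i\ge0$;

(c) minimize $\frac12\|y-r\|^2$ subject to $|u_i|\le1$.

**Theorem 6.** *If the vector (8) has a fold, then it is P-complete to decide, given $r$ and $j$, whether the optimal control has $u_j=0$ in (a) with $\lambda=1$, whether $u_j=0$ in (b), and whether $u_j=-1$ in (c).*

*Proof.* All three are convex quadratic programs. Take an instance from Theorem 1, in which $\mu_j=0$ exactly when there is no contact at $j$. Let $\mathbf 1$ be the vector of ones.

For (a), choose $r$ with $Dr=b$. Then $y=r-D^T\hat z$ has $u=-\mu$. By (2), $\hat z_i$ is a subgradient of $|\cdot|$ at $u_i$, so $y$ is optimal.

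For (b), choose $r$ with $Dr=-b-Q\mathbf 1$. Then $y=r+D^T(\hat z+\mathbf 1)$ has $u=\mu\ge0$, which is complementary to the multiplier $\hat z+\mathbf 1\ge0$. So $y$ is optimal.

For (c), add to the $r$ and $y$ of (b) a vector $y^\circ$ with $Dy^\circ=-\mathbf 1$. The control becomes $\mu-\mathbf 1$, whose entries lie in $[-1,1)$, and the same multiplier proves optimality.

The linear systems can be solved in NC, and P is closed under complements. ∎

### 3. Curve Fitting

For the double integrator, $D$ takes second differences. Problem (b) is then least squares convex regression at equally spaced points [16], and (a) is $\ell_1$ trend filtering [17]. In both, $u_j\ne0$ means that the fitted curve has a corner at the corresponding point.

**Corollary.** *For rational observations at equally spaced points, deciding whether the convex regression, or the $\ell_1$ trend filter, has a corner at a given point is P-complete.*

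The solution of (a) is piecewise linear in $\lambda$. For first differences it has at most $k+1$ pieces [18]. Higher differences behave quite differently.

**Theorem 7.** *Let $D$ take differences of a fixed order $n\ge2$. There is $c>0$ such that, for all large $k$ and suitable $r$, the solution of (a) has at least $2^{ck}$ linear pieces as a function of $\lambda$.*

*Proof.* As in Theorem 6, the solution is $r-D^T\nu(\lambda)$, where $\nu(\lambda)$ solves (1) with $b=Dr$ and with the bounds $\pm\lambda$.

Take the family $b+te_1$ from Theorem 2(i), with solutions $z(t)$. By decreasing $\eta$ in Lemma 1, we may assume that all the alternations occur for $|t|$ as small as we wish.

Since $s(0)=0$, the vector $Q\mathbf 1$ vanishes except at the first $n$ and the last $n$ sites. Its first entry is $q_0/2$, and all the other sites just named are held. Put $\lambda=1+2t/q_0$ and $\nu=z(t)-(\lambda-1)\mathbf 1$. Then $Q\nu-b$ differs from $Qz(t)-(b+te_1)$ only at held sites, and there by less than $\frac12$. Also $-\lambda\le\nu_i<\lambda$, with $\nu_i=-\lambda$ exactly when $z_i(t)=-1$. By Lemma 1, $\nu=\nu(\lambda)$.

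The nonnegative function $\nu_j(\lambda)+\lambda$ is therefore alternately zero and positive at exponentially many points. No three consecutive ones can belong to one linear piece. Since $D^T$ is injective, the solution of (a) has as many pieces as $\nu$. ∎

## CONCLUSION

The multiplier conditions of a bounded state problem separate into conditions at the individual instants. Nevertheless, for a plant as simple as the double integrator, they can express any polynomial-time computation. For Basic Problems of order at most two the classification is complete: frustration gives P-completeness and a polynomial lower bound on parallel arithmetic time, and its absence gives an NC algorithm.

Several cases remain open. For $n\ge3$ we have not classified the unfrustrated problems, nor the frustrated ones on the hypersurface $\Pi_n=0$. Constrained outputs with zeros, and bounded controls with an added energy cost, lead to matrices that are not banded. We also do not know whether hardness persists when the data are small integers.

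## APPENDIX. FOLDS OF ORDER TWO

Let $n=2$, $q_2>0$ and $q_1\ne0$. Scaling and the substitution $z_i\to(-1)^iz_i$ preserve folds, so we assume $q_2=1$ and $q_1<0$.

Let $C_m$ be the $(0,m)$ cofactor of $Q_{\{0,\dots,m\}}$, with $C_0=1$. Take $F=\{0,\dots,m\}\cup\{m+2\}$ and $p=m+1$. In $F$, site $m+2$ interacts only with site $m$, and eliminating it changes only the $(m,m)$ entry. So $\tau(F)$ has the sign of $-C_m$, while $\tau(F\cup\{p\})$ has the sign of $C_{m+2}$. It suffices to find $m\ge0$ with $C_mC_{m+2}>0$.

The cofactor is, up to the factor $(-1)^m$, a Hessenberg determinant. Expanding it gives

$$C_m=-q_1C_{m-1}-q_0C_{m-2}-q_1C_{m-3}-C_{m-4}\qquad(m\ge1),$$

where terms of negative index are zero. Thus

$$\sum_mC_mx^m=\frac1{(1-u_1x+x^2)(1-u_2x+x^2)}, \tag{9}$$

where $u_1,u_2$ are the roots of $u^2+q_1u+q_0-2$. This polynomial equals $s(\theta)$ at $u=2\cos\theta$, so it is nonnegative on $[-2,2]$. Moreover $u_1+u_2>0$. Two cases remain.

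*Case 1: the roots are real and at least 2.* Then $C_0C_2=u_1^2+u_1u_2+u_2^2-2>0$.

*Case 2: $u_{1,2}=2\cos(\phi\pm i\kappa)$, with $0<\phi<\pi/2$ and $\kappa\ge0$.* For $\kappa>0$ and $\zeta=\phi+i\kappa$, partial fractions in (9) give

$$C_{m-2}=\frac{\operatorname{Im}(\sin m\zeta/\sin\zeta)}{\operatorname{Im}(2\cos\zeta)}=\frac{\cosh m\kappa}{2\sin\phi\,|\sin\zeta|^2}\big(\cos\phi\sin m\phi-h_m\sin\phi\cos m\phi\big),$$

where $h_m=\tanh m\kappa/\tanh\kappa$. By continuity, the last expression holds for $\kappa=0$ with $h_m=m$. Hence $C_{m-2}$ has the sign of $\sin\Theta_m$, where

$$\Theta_m=m\phi-\arctan(h_m\tan\phi).$$

The arctangent is strictly increasing in $m$ and converges. So $0<\Theta_{m+2}-\Theta_m<2\phi<\pi$ for large $m$.

If $\phi/\pi$ is irrational, then $\Theta_m$ modulo $\pi$ lies in $(0,\pi-2\phi)$ for infinitely many $m$. For large such $m$, the numbers $\sin\Theta_m$ and $\sin\Theta_{m+2}$ have the same nonzero sign.

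If $\phi/\pi$ is rational, then $m\phi$ takes finitely many values modulo $\pi$, while the arctangent takes no value twice. So $\sin\Theta_m\ne0$ for large $m$. If the sign were reversed from $m$ to $m+2$ for all large $m$, we would have $\Theta_m\ge m\pi/2-O(1)$, contrary to $\phi<\pi/2$.

In either event $C_{m-2}C_m>0$ for some $m\ge2$. ∎
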